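# THE MOST ACCURATE CONCAVE SEPARABLE INFORMATION CRITERION FOR BAYES DECISIONS

Claude

*Autonomous unpublished manuscript*

The Bayes error of an experiment with $n$ states can be enclosed between bounds depending on the mean posterior value of an entropy $\sum_\theta\phi(\pi(\theta))$. Morales and Vajda concluded from numerical evidence that, within two power families, the quadratic entropy gives the narrowest bounds on average. We solve the problem over all continuous concave $\phi$, for every finite $n\ge2$. The optimum, unique up to normalization, is the polygon inscribed in $t(1-t)$ at the points $0,1/n,\dots,1/2,1$. It determines the Bayes error within the factor $3/2-1/n$ instead of $2$, and its worst-case ambiguity is minimal at every level of the error. It is also optimal for the Bayes risk when only positive lower and upper limits on the losses of wrong decisions are given. We further prove that the quadratic entropy has the least average inaccuracy in both power families for $n\ge3$, and that this fails for $n=2$. Limits of accuracy are obtained for three other classes of criteria.

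*Keywords:* Bayes error, Bayes risk, separable entropies, quadratic entropy, polygonal entropy, power entropies, average inaccuracy

*Classification:* 62C10, 62B10

## 1. INTRODUCTION

Let $\mathcal E$ be a Bayesian experiment with states $\Theta=\{1,\dots,n\}$, $n\ge2$, marginal distribution $P$ of the observation $X$, and posterior distributions $\pi_x$. Denote by $\Phi$ the class of continuous concave functions $\phi\not\equiv0$ on $[0,1]$ with $\phi(0)=\phi(1)=0$. Each of them defines a *separable entropy* and its residual value

$$H_\phi(\pi)=\sum_{\theta\in\Theta}\phi(\pi(\theta)),\qquad H_\phi(\mathcal E)=\int H_\phi(\pi_x)\,dP(x).\tag{1}$$

The endpoint conditions lose no generality, since adding an affine function to $\phi$ changes $H_\phi$ by a constant. To evaluate (1) one needs only the $n$ binary problems "$\theta$ against the rest". We ask which $\phi$ specifies the Bayes error $e_B(\mathcal E)$ most accurately.

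Attainable bounds between the error and the Shannon entropy go back to Kovalevsky [7], see also Feder and Merhav [5]. For the quadratic entropy $H_2$, generated by $t(1-t)$, the bounds

$$e_B\le H_2(\mathcal E)\le 2e_B-\frac n{n-1}\,e_B^2\tag{2}$$

originate with Cover and Hart [4] and Vajda [13]. General entropies were treated by Ben-Bassat [2], Vajda and Vašek [15] and Rioul [11].

Vajda [14] asked which of the power entropies $H_\alpha$, $\alpha>0$, gives the tightest bounds. These are generated by $\phi_\alpha(t)=(t-t^\alpha)/(\alpha-1)$, with $\phi_1(t)=-t\ln t$. Vajda and Zvárová [16] compared $H_1$ with $H_2$. Morales and Vajda [9, Theorem 5.2] computed the *average inaccuracy*, which is the mean length of the interval of errors compatible with a value of the entropy. They did so for all $H_\alpha$ and for the adjoint entropies $\tilde H_\alpha$ generated by $\phi_\alpha(1-t)$. From graphs and tables they drew their principal conclusion: the minimum is $(n-1)/(6n)$, attained at $\alpha=2$.

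Among later contributions, the generalized Henze–Penrose bounds of Yasaei Sekeh, Oselio and Hero [17] are equivalent to (2). Those authors compare them favourably with Jensen–Shannon and pairwise bounds. Pinelis [10] found exact bounds in terms of pairwise variation distances. Sason and Verdú [12] used the nonseparable Arimoto–Rényi entropies, whose member of infinite order is a one-to-one function of $e_B$. Thus the question of optimality has content only under a structural restriction such as (1).

We introduce the *polygonal entropy* $H_*$, whose generator interpolates $t(1-t)$ linearly between the points $0,\frac1n,\frac1{n-1},\dots,\frac12,1$. It satisfies

$$e_B\le H_*(\mathcal E)\le\Big(\frac32-\frac1n\Big)e_B,\tag{3}$$

and its average inaccuracy is

$$A_n=\frac{(n-1)^2}{6n^2}-\frac{n}{6(n-1)}\sum_{k=1}^{n-1}\frac1{k^3(k+1)^3}<\frac{n-1}{6n}.\tag{4}$$

For three states this is $1/24$ instead of $1/9$. As $n\to\infty$ it tends to $\zeta(2)-3/2=0.1449\ldots$ instead of $1/6$.

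The main theorem says that $A_n$ is the minimum over the whole class $\Phi$, attained only by multiples of $H_*$. The optimality does not depend on this particular way of averaging. The same entropy minimizes the mean of every nondecreasing convex function of the interval length. For every true error $e$, it also minimizes the largest error that the criterion can confuse with $e$.

Sections 2 and 3 introduce the model and the new criterion, and Section 4 proves the main theorem. Section 5 answers the question of [14] rigorously. Section 6 treats sums of concave functions of several coordinates, nonconcave separable criteria and pairwise divergences. Section 7 passes to general losses.

## 2. DECISION MODEL AND MEASURES OF INACCURACY

We write $z_+=\max(z,0)$ and

$$c_k=1-\frac1k,\qquad c=c_n,\qquad e(\pi)=1-\max_\theta\pi(\theta).$$

The Bayes error is $e_B(\mathcal E)=\int e(\pi_x)\,dP(x)\in[0,c]$. Let $u_k$ be the uniform distribution on $\{1,\dots,k\}$ and let

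$$v_e=\Big(1-e,\frac e{n-1},\dots,\frac e{n-1}\Big),\qquad 0\le e\le c.$$

Two constructions of experiments will be used. In $\langle\pi\rangle$ one observes a uniformly random permutation of the vector $\pi$, and the state is distributed according to the observed vector. Its prior is uniform. In a mixture $\sum\lambda_i\mathcal E_i$, an index $i$ is drawn with probability $\lambda_i$ and disclosed, and then $\mathcal E_i$ is performed. The law of the posterior is affine under mixing.

By an *entropy* we mean a continuous, concave, permutation invariant function $H\not\equiv0$ of $\pi$ with $H(u_1)=0$. Then $0\le H\le H(u_n)$, and $H(\mathcal E)$ is defined as in (1). Put

$$H^+(e)=H(v_e),\qquad H^-(e)=\min\Big\{\sum_{k=1}^n\lambda_kH(u_k):\ \sum_{k=1}^n\lambda_kc_k=e\Big\},\tag{5}$$

where $\lambda$ runs over probability vectors. The function $H^+$ is concave, $H^-$ is convex, and both are continuous. The next lemma is known (cf. [15], [11], [9]), and its proof is included for completeness.

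**Lemma 2.1.** The pairs $(e_B(\mathcal E),H(\mathcal E))$ fill exactly the set $\{(e,h):0\le e\le c,\ H^-(e)\le h\le H^+(e)\}$. Every point of it is attained with the uniform prior.

*Proof.* Arrange $\pi$ in nonincreasing order. Averaging over the permutations that fix the first state gives $H(\pi)\le H^+(e(\pi))$. Further, $\pi=\sum\lambda_ku_k$ with $\lambda_k=k(\pi(k)-\pi(k+1))$ and $\pi(n+1)=0$. Here $e(\pi)=\sum\lambda_kc_k$, so $H(\pi)\ge\sum\lambda_kH(u_k)\ge H^-(e(\pi))$. Jensen's inequality carries both bounds over to experiments. They are attained by $\langle v_e\rangle$ and by a suitable $\sum\lambda_k\langle u_k\rangle$, and mixtures of these two give the intermediate values. □

We call $H$ *normalized* if $H(u_n)=c$. In that case both $H^\pm$ are nondecreasing from $0$ to $c$, and $H^-(e)\le e\le H^+(e)$. The errors compatible with $H(\mathcal E)=h$ form an interval $[e^-(h),e^+(h)]$, where

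$$e^-(h)\le e\iff h\le H^+(e),\qquad e\le e^+(h)\iff H^-(e)\le h.\tag{6}$$

Let $w_H(h)=e^+(h)-e^-(h)$. For $0\le s\le c$, the number $(w_H(h)-s)_+$ is the length of the set $\{e:e^-(h)\le e,\ e+s\le e^+(h)\}$. Hence (6) and Fubini's theorem give

$$\int_0^c(w_H(h)-s)_+\,dh=\int_0^{c-s}\big(H^+(e)-H^-(e+s)\big)_+\,de.\tag{7}$$

For an arbitrary entropy, $w_H$ refers to its normalized multiple. The average inaccuracy of [9] is

$$AI(H)=\frac1c\int_0^cw_H(h)\,dh=\frac1{H(u_n)}\int_0^c\big(H^+(e)-H^-(e)\big)\,de.\tag{8}$$

We also use a local measure, which is unaffected by one-to-one transformations of the criterion. For any function $T$ of experiments, with values in any set, define the *ambiguity function*

$$\Gamma_T(e)=\sup\{e_B(\mathcal E'):\ T(\mathcal E')=T(\mathcal E)\text{ for some }\mathcal E\text{ with }e_B(\mathcal E)=e\}.\tag{9}$$

The *maximal inaccuracy* $MI(T)=\sup_e(\Gamma_T(e)-e)$ is twice the least worst-case error of an estimate of $e_B$ based on $T$. For a normalized entropy, $\Gamma_H(e)=e^+(H^+(e))$.

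**Example 2.1.** The quadratic entropy is normalized, with $H_2^-(e)=e$ and $H_2^+(e)=\Gamma_{H_2}(e)=2e-e^2/c$. Therefore $AI(H_2)=c/6$ and $MI(H_2)=c/4$.

## 3. POLYGONAL INFORMATION CRITERION

The polygonal entropy $H_*=H_{\phi_*}$ is generated by

$$\phi_*(t)=\begin{cases}ct&\text{if }0\le t\le\frac1n,\\[2pt] \dfrac{1+(k^2-k-1)t}{k(k+1)}&\text{if }\frac1{k+1}\le t\le\frac1k,\quad 1\le k\le n-1.\end{cases}\tag{10}$$

This polygon is inscribed in the concave function $t(1-t)$, so $\phi_*\in\Phi$.

Let $\gamma$ be the function on $[0,c]$ that is affine on each interval $[c_k,c_{k+1}]$ and has the values

$$\gamma(c_k)=\frac1k\,c_k+\Big(1-\frac1k\Big)c=c_k+c_k(c-c_k),\qquad1\le k\le n.\tag{11}$$

Its slope on $[c_k,c_{k+1}]$ is $\frac1k+\frac1{k+1}-\frac1n$. Thus $\gamma$ is a concave increasing bijection of $[0,c]$.

**Theorem 3.1.** The entropy $H_*$ is normalized, and $H_*^-(e)=e$, $H_*^+(e)=\gamma(e)$. In particular (3) holds, and

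$$\Gamma_{H_*}=\gamma,\qquad MI(H_*)=\frac{n-2}{4n},\qquad AI(H_*)=A_n,\qquad\lim_{n\to\infty}A_n=\zeta(2)-\frac32.$$

*Proof.* We have $H_*(u_k)=k\phi_*(1/k)=c_k$ for all $k$, so $H_*$ is normalized and $H_*^-(e)=e$. Since $e/(n-1)\le1/n$,

$$H_*^+(e)=\phi_*(1-e)+ce.$$

This function is affine on each $[c_k,c_{k+1}]$ and takes the values (11), so it equals $\gamma$. It follows that $\Gamma_{H_*}=\gamma$. Inequality (3) holds because the initial slope of $\gamma$ is $3/2-1/n$.

By (11), $\gamma(e)-e$ is the polygon inscribed in the parabola $e(c-e)$ at the points $c_k$. As $c/2<c_2$, its maximum is $c_2(c-c_2)=(n-2)/(4n)$.

The area under the parabola is $c^3/6$. The chord over $[c_k,c_{k+1}]$ cuts off the area $x_k^3/6$, where $x_k=1/(k(k+1))$. Division by $c$ gives (4). Finally, the identities

$$x_k^3=k^{-3}-(k+1)^{-3}-3x_k^2,\qquad x_k^2=k^{-2}+(k+1)^{-2}-2x_k$$

yield $\sum_{k\ge1}x_k^3=10-6\zeta(2)$, and hence the limit. □

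## 4. OPTIMALITY AMONG SEPARABLE CRITERIA

An entropy may have its upper bound below $\gamma$ at some points. The next lemma shows that such a gain is paid for by a loss in the lower bound along a whole interval. For a normalized entropy $H$ put

$$D(e)=e-H^-(e),\qquad Q=\{(e,e'):0\le e\le c,\ e\le e'\le\gamma(e)\}.$$

The function $D$ is concave and nonnegative, with $D(0)=D(c)=0$. The set $Q$ is convex.

**Lemma 4.1.** Let $H$ be a normalized entropy and $U$ a concave function on $[0,c]$ such that

$$U(c_k)\ge\frac1kH(u_k)+c_kc,\qquad1\le k\le n.\tag{12}$$

Then

$$U(e)-H^-(e')\ge\gamma(e)-e'\qquad\text{for all }(e,e')\in Q.\tag{13}$$

If $H=H_\phi$ with $\phi\in\Phi$, then $U=H^+$ satisfies (12).

*Proof.* From (11), (12) and $H(u_k)\ge H^-(c_k)$ we get

$$\gamma(c_k)-U(c_k)\le\frac1kD(c_k).\tag{14}$$

Assertion (13) says that $D(e')+U(e)-\gamma(e)\ge0$ on $Q$. The part of $Q$ over $[c_k,c_{k+1}]$ is a convex polygon, possibly degenerate. The function in question is concave on it, because $\gamma$ is affine there. It therefore suffices to check the vertices $(c_k,c_k)$ and $(c_k,\gamma(c_k))$, $1\le k\le n$.

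At the first vertex, use (14) and $D(c_k)\ge D(c_k)/k$. At the second, use (14) and

$$D(\gamma(c_k))=D\Big(\frac1kc_k+\Big(1-\frac1k\Big)c\Big)\ge\frac1kD(c_k).$$

For a normalized $H_\phi$, concavity gives $\phi(t)\ge nt\,\phi(1/n)=ct$ on $[0,1/n]$. Hence

$$H^+(e)=\phi(1-e)+(n-1)\,\phi\Big(\frac e{n-1}\Big)\ge\phi(1-e)+ce.\tag{15}$$

At $e=c_k$ this is (12). □

**Theorem 4.1.** Let $n\ge2$, $\phi\in\Phi$ and $H=H_\phi$.

(i) $\Gamma_H(e)\ge\Gamma_{H_*}(e)$ for every $0\le e\le c$. In particular, $MI(H)\ge(n-2)/(4n)$.

(ii) For every nondecreasing convex $f:[0,\infty)\to\mathbb R$,

$$\int_0^cf(w_H(h))\,dh\ge\int_0^cf(w_{H_*}(h))\,dh.$$

In particular, $AI(H)\ge A_n$.

(iii) Each of the equalities $AI(H)=A_n$ and $\Gamma_H\equiv\Gamma_{H_*}$ holds if and only if $\phi$ is a positive multiple of $\phi_*$.

*Proof.* We may assume that $H$ is normalized, so that (13) and (14) hold with $U=H^+$.

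(I) Taking $e'=\gamma(e)$ in (13) gives $H^-(\gamma(e))\le H^+(e)$. By (6), $\gamma(e)\le e^+(H^+(e))=\Gamma_H(e)$. This proves (i).

(II) Let $0\le s\le c$ and $0\le e\le c-s$. If $\gamma(e)-e-s>0$, then $(e,e+s)\in Q$. Thus (13) implies in all cases

$$\big(H^+(e)-H^-(e+s)\big)_+\ge(\gamma(e)-e-s)_+.$$

By (7), assertion (ii) holds for $f(z)=(z-s)_+$. Every admissible $f$ is, up to an additive constant, a uniform limit on $[0,c]$ of nonnegative combinations of such functions. This proves (ii).

(III) We show that either equality in (iii) forces $D\equiv0$ and $H^+=\gamma$.

Suppose that $AI(H)=A_n$. By (8) and continuity, (13) is an equality whenever $e'=e$, that is, $\gamma-H^+=D$. Now (14) gives $D(1/2)\le D(1/2)/2$, and likewise $D(c_k)=0$ for every $k\ge2$. For $n\ge3$, the nonnegative concave function $D$ thus vanishes at an interior point, so $D\equiv0$. For $n=2$ we have $D\equiv0$ directly from (5). In both cases $H^+=\gamma$.

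Suppose that $\Gamma_H\equiv\gamma$. Since $H^-(e^+(h))=h$, we obtain $H^+=H^-\circ\gamma$. On $[0,1/2]$ the left side is concave and the right side is convex. Therefore $D$ is affine on $[0,\gamma(1/2)]$, which is the whole domain if $n=2$. If $n\ge3$, then $\gamma(1/2)$ is the midpoint of $[1/2,c]$, and (14) gives

$$D(\gamma(1/2))=\gamma(1/2)-H^+(1/2)\le\tfrac12D(1/2)+\tfrac12D(c).$$

So the concave function $D$ is affine on $[1/2,c]$ too. The two intervals overlap in an interval of positive length, hence $D$ is affine on $[0,c]$. Again $D\equiv0$ and $H^+=\gamma$.

(IV) Let $D\equiv0$ and $H^+=\gamma$. Then $k\phi(1/k)\ge H^-(c_k)=c_k$, while (15) at $e=c_k$ gives the opposite inequality. So $\phi(1/k)=\phi_*(1/k)$ for $1\le k\le n$.

The two concave summands of $H^+$ in (15) have an affine sum on each $[c_k,c_{k+1}]$, so each of them is affine there. Thus $\phi=\phi_*$ on $[1/n,1]$. Finally,

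$$(n-1)\,\phi\Big(\frac e{n-1}\Big)=\gamma(e)-\phi_*(1-e)=ce,$$

so $\phi=\phi_*$ on $[0,1/n]$ as well. The converse in (iii) is Theorem 3.1. □

**Remark 4.1.** If $e_B\le H_\phi(\mathcal E)\le Ce_B$ for all experiments, then $\Gamma_{H_\phi}(e)\le Ce$. By (i), the factor $3/2-1/n$ in (3) is therefore the least possible in $\Phi$.

**Remark 4.2.** Requiring strict concavity, as in [9], does not change the infimum. For $0<\varepsilon\le1$, the strictly concave generator $(1-\varepsilon)\phi_*+\varepsilon\phi_2$ has $H(u_k)=c_k$. Its average inaccuracy is thus $(1-\varepsilon)A_n+\varepsilon c/6$.

**Remark 4.3.** For $n=2$ we have $H_*(\mathcal E)=e_B$. This case is classical, and arbitrarily tight smooth bounds for it were given by Avi-Itzhak and Diep [1]. For $n\ge3$, Theorem 4.1 shows that $\Phi$ contains no such approximations.

**Conclusion 4.1.** Among the concave separable criteria, $H_*$ has the best guaranteed accuracy in the local, average and maximal senses simultaneously. This concerns the attainable regions of Lemma 2.1. It does not say that $H_*$ gives the shortest interval in each individual experiment.

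## 5. INACCURACIES OF POWER CRITERIA

We now return to the two families of [9]. Consider the linear functionals

$$F_1(\phi)=\int_0^1\phi(t)\,dt+n(n-2)\int_0^{1/n}\phi(t)\,dt-\frac23(n-1)\,\phi(1/n),$$

$$F_2(\phi)=F_1(\phi)+\frac n4\,\phi(1/n)-c\,\phi(1/2).$$

For $H=H_\phi$, not necessarily normalized, the first two terms of $F_1$ add up to $\int_0^cH^+$. The convex function $H^-$ lies below the chord from $(0,0)$ to $(c,n\phi(1/n))$. It also lies below the broken line joining these points through $(1/2,2\phi(1/2))$. Inserting the two estimates in (8) gives

$$n\phi(1/n)\,\big[AI(H_\phi)-c/6\big]\ge F_j(\phi),\qquad j=1,2,\tag{16}$$

with equality if $n=2$.

**Lemma 5.1.** There are continuous functions $K_1,K_2$ on $[0,1]$ with the following properties.

(i) $F_j(\phi)=-\int_0^1K_j\phi''$ for every $\phi\in C[0,1]\cap C^2(0,1)$ with $\phi(0)=\phi(1)=0$ and $\int_0^1s(1-s)|\phi''(s)|\,ds<\infty$. Moreover, $\int_0^1K_j=0$.

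(ii) For each $j$ there are $0<s_1<s_2<1$ such that $K_j<0$ on $(s_1,s_2)$ and $K_j>0$ on $(0,s_1)\cup(s_2,1)$.

(iii) If $n\ge3$, then $\int_0^1K_1(s)\ln s\,ds>0$ and $\int_0^1K_2(s)\ln(1-s)\,ds>0$. If $n=2$, then $K_1(s)=K_1(1-s)$.

The proof is a computation, given in Appendix A.

**Theorem 5.1.** If $n\ge3$, then for all $\alpha>0$, $\alpha\ne2$,

$$AI(H_\alpha)>AI(H_2)\qquad\text{and}\qquad AI(\tilde H_\alpha)>AI(H_2).$$

If $n=2$, then $\tilde H_\alpha=H_\alpha$, and $AI(H_\alpha)<AI(H_2)$ if and only if $2<\alpha<3$.

*Proof.* We use a sign change argument of the type developed by Karlin and Novikoff [6]. Let $\tau$ be continuous and strictly monotone on $(0,1)$, and let $g$ be convex on its range. Let $\ell$ be the affine function agreeing with $g$ at $\tau(s_1)$ and $\tau(s_2)$, and let $\beta$ be its slope. By Lemma 5.1 (ii), $K_j\cdot(g\circ\tau-\ell\circ\tau)\ge0$. Since $\int K_j=0$,

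$$\int_0^1K_j(s)\,g(\tau(s))\,ds\ge\beta\int_0^1K_j(s)\,\tau(s)\,ds\tag{17}$$

whenever the integrals exist. If $g$ is strictly increasing, then $\beta>0$.

Let $n\ge3$. For $z<0$ put $g(z)=\exp((\alpha-2)z)$ if $\alpha>2$, and $g(z)=(1-\exp z)^{\alpha-2}$ if $\alpha<2$. Both functions are convex and strictly increasing, the second being a power series in $\exp z$ with positive coefficients. The function $-\phi''/\alpha$ equals $s^{\alpha-2}$ for $H_\alpha$ and $(1-s)^{\alpha-2}$ for $\tilde H_\alpha$. It therefore equals $g\circ\tau$ with the following choices.

- For $H_\alpha$, $\alpha>2$, and for $\tilde H_\alpha$, $\alpha<2$, take $\tau(s)=\ln s$ and $j=1$.
- For $H_\alpha$, $\alpha<2$, and for $\tilde H_\alpha$, $\alpha>2$, take $\tau(s)=\ln(1-s)$ and $j=2$.

In each case (17) and Lemma 5.1 give $F_j(\phi)>0$, and (16) gives the assertion.

Let $n=2$. The equality $\tilde H_\alpha=H_\alpha$ is immediate. By its symmetry, $K_1$ is orthogonal to all affine functions. The argument above with $\tau(s)=s$ shows that $\int K_1(s)s^{\alpha-2}ds\ge0$ if $s^{\alpha-2}$ is convex, and that this integral is negative if $s^{\alpha-2}$ is strictly concave. The latter occurs exactly for $2<\alpha<3$, and the former for all other $\alpha$. Equality in (16) completes the proof. □

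**Conclusion 5.1.** The numerically based Conclusion 5.1 of [9] is true for all $n\ge3$ and false for $n=2$. For no $n$ is the quadratic entropy optimal in $\Phi$.

## 6. OTHER CLASSES OF INFORMATION CRITERIA

We next examine how much can be gained by leaving the class $\Phi$. The first theorem allows concave summands that depend on $r$ states at once and vary with these states. It shows that the gain tends to zero if $r/n\to0$. The proof uses a coarsening of observations in the manner of Blackwell [3].

**Theorem 6.1.** Let $1\le r\le n-1$ and

$$T(\pi)=\sum_{S\subset\Theta,\ |S|=r}\psi_S\big(\pi(\theta):\theta\in S\big),\qquad T(\mathcal E)=\int T(\pi_x)\,dP(x),$$

where the $\psi_S$ are continuous and concave on $\{z\in[0,1]^r:\sum z_i\le1\}$. Then

$$\Gamma_T(e)\ge\frac{n-r}{n-1}\,\gamma(e),\qquad0\le e\le c.$$

If $T$ is an entropy, then also $AI(T)\ge A_n-(r-1)/n$.

*Proof.* Put $\sigma=(n-r)/(n-1)$.

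(I) Let $H(\pi)$ be the average of $T$ over the permutations of $\pi$. Then $H(\mathcal E)=T(\bar{\mathcal E})$, where $\bar{\mathcal E}$ is the uniform mixture of all relabelled copies of $\mathcal E$. As $e_B(\bar{\mathcal E})=e_B(\mathcal E)$, we have $\Gamma_T\ge\Gamma_H$.

If $H$ is constant, then $\Gamma_H\equiv c$. Otherwise an increasing affine transformation makes $H$ a normalized entropy. It has the form $H(\pi)=\mathsf E\psi(Z)$, where $\psi$ is symmetric and concave, and $Z$ consists of the first $r$ coordinates of a random permutation of $\pi$.

(II) Fix $2\le k\le n$. Let $J$ be the number of nonzero entries among the first $r$ coordinates of a random permutation of $u_k$. This variable is hypergeometric, with

$$\mathsf EJ=\frac{kr}n,\qquad\frac{\mathsf EJ^2}{\mathsf EJ}=1+(k-1)(1-\sigma).$$

Put $q=\mathsf P(J\ge1)$ and $p=\mathsf E[J/k\mid J\ge1]=r/(nq)$. Clearly $p\ge1/k$ and $p\ge r/n$. The Cauchy–Schwarz inequality $(\mathsf EJ)^2\le q\,\mathsf EJ^2$ gives $p\le1-\sigma c_k$. Consequently $e=(1-p)/\sigma$ satisfies

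$$c_k\le e\le\min\{c_k/\sigma,\ c\}.\tag{18}$$

Put $d=e/(n-1)$. Now let $Z$ be the first $r$ posterior coordinates in the experiment $p\langle u_k\rangle+(1-p)\langle u_n\rangle$. Let $B$ be the event that the first component of the mixture is drawn and $J\ge1$. Then $\mathsf P(B)=pq=r/n$.

On $B$, rearrange $Z$ so that its first coordinate is $1/k$ and the others are in random order. The rearranged vector has a conditional mean $z=(1/k,y,\dots,y)$ with coordinate sum $p$. The vector $z'=(1-e,d,\dots,d)$ also has coordinate sum $1-\sigma e=p$. By (18), $d\le1-e\le1/k$, so $z'$ lies on the segment between $z$ and $(p/r,\dots,p/r)$. Symmetry and concavity give

$$\mathsf E[\psi(Z)\mid B]\le\psi(z)\le\psi(z').$$

On the complement $B^c$, the vector $Z$ is exchangeable. Its unconditional mean sum is $r/n$, so each coordinate has conditional mean $(1-p)/(n-r)=d$ on $B^c$. Hence $\mathsf E[\psi(Z)\mid B^c]\le\psi(d,\dots,d)$. Adding the two contributions, we obtain

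$$pH(u_k)+(1-p)c\le\frac rn\psi(z')+\Big(1-\frac rn\Big)\psi(d,\dots,d)=H^+(e).$$

By (18), concavity of $H^+$ and $H^+(0)=0$,

$$H^+(c_k)\ge\frac{c_k}eH^+(e)\ge\sigma\Big[\frac1kH(u_k)+c_kc\Big].$$

The inequality between the outer terms is trivial for $k=1$.

(III) Lemma 4.1 therefore applies to $U=H^+/\sigma$. With $e'=\gamma(e)$ it gives, for all $e\in[0,c]$,

$$H^+(e)\ge\sigma H^-(\gamma(e))\ge H^-(\sigma\gamma(e)),$$

whence $\Gamma_H\ge\sigma\gamma$. With $e'=e$ it gives

$$H^+(e)-H^-(e)\ge\gamma(e)-e-(1-\sigma)\big(\gamma(e)-D(e)\big)\ge\gamma(e)-e-\frac{r-1}n.$$

Integration proves the last assertion. □

The next theorem assumes neither concavity nor symmetry. Part (i) covers the joint use of any collection of criteria $\int\sum_\theta\phi_\theta(\pi_x(\theta))\,dP(x)$ with bounded measurable $\phi_\theta$. Part (ii) covers the criterion of [10] and the pairwise bounds discussed in [17].

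**Theorem 6.2.**

(i) Suppose that $T(\mathcal E)$ is determined by the $n$ marginal laws of the variables $\pi_X(\theta)$. Then $\Gamma_T\ge\gamma-1/n$ on $[0,c]$. If $n$ is even, then $\Gamma_T\ge\gamma$ on $[0,1/2]$ and $MI(T)\ge MI(H_*)$.

(ii) Suppose that $T(\mathcal E)$ is determined by the prior and by all $f$-divergences between pairs of the conditional observation laws $P_\theta$. Then $\Gamma_T\ge\gamma$ on $[0,c]$.

*Proof.* (I) For $1\le k\le n$ put $m=k\lfloor n/k\rfloor$, so that $m\ge k$ and $n/2<m\le n$. Let $\pi^{(k)}$ have one entry $1/k$, a further $m-m/k$ entries $1/m$, and zeros elsewhere. Consider the experiments

$$\langle\pi^{(k)}\rangle\qquad\text{and}\qquad\frac1k\langle u_k\rangle+c_k\langle u_m\rangle.$$

In both, every posterior coordinate has the law $\frac1n\delta_{1/k}+\frac{mc_k}n\delta_{1/m}$, completed by an atom at zero. Their errors are, respectively, $c_k$ and

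$$\gamma(c_k)-c_k\Big(\frac1m-\frac1n\Big)\ge\gamma(c_k)-\frac1n.$$

Mixing the pairs for $k$ and $k+1$ with the same weights proves the first assertion on $[c_k,c_{k+1}]$. If $n$ is even, then $m=n$ for $k=1,2$, which proves the second.

(II) In $\sum\lambda_j\langle u_j\rangle$ the prior is uniform, and the observation amounts to a random set containing the state. For $\theta\ne\theta'$, the measures $P_\theta$ and $P_{\theta'}$ coincide on the sets containing both states and are mutually singular elsewhere. All their divergences are thus determined by the common mass $\sum\lambda_j(j-1)/(n-1)$. This mass equals $c_k/c$ for both

$$\Big(1-\frac{c_k}c\Big)\langle u_1\rangle+\frac{c_k}c\langle u_n\rangle\qquad\text{and}\qquad\frac1k\langle u_k\rangle+c_k\langle u_n\rangle.$$

Their errors are $c_k$ and $\gamma(c_k)$. Mixing consecutive pairs completes the proof. □

**Conclusion 6.1.** Neither state-dependent concave generators ($r=1$) nor pairwise divergences improve the ambiguity function of $H_*$ at any point. Giving up concavity in separable criteria improves it by at most $1/n$. The exact optimum without concavity is not determined here, except for the maximal inaccuracy when $n$ is even.

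## 7. OPTIMALITY IN THE GENERAL LOSS MODEL

Fix $0<a\le b$ and consider all loss functions with

$$L(\theta,\theta)=0,\qquad a\le L(\theta,\hat\theta)\le b\quad\text{for }\theta\ne\hat\theta.$$

The Bayes risk satisfies $ae_B\le R_B\le be_B$, and losses that are constant off the diagonal attain every intermediate value. For a normalized entropy, the risks compatible with $H(\mathcal E)=h$ therefore fill an interval of length

$$W_H(h)=b\,e^+(h)-a\,e^-(h).$$

As before, other entropies are first normalized.

**Theorem 7.1.** For every $n\ge2$, $\phi\in\Phi$ and nondecreasing convex $f:[0,\infty)\to\mathbb R$,

$$\int_0^cf(W_{H_\phi}(h))\,dh\ge\int_0^cf(W_{H_*}(h))\,dh.\tag{19}$$

The average $c^{-1}\int_0^cW_{H_\phi}$ has the minimum $aA_n+(b-a)c/2$ over $\Phi$, attained only by positive multiples of $\phi_*$. For $n\ge3$, its minimum over either power family is attained only at $\alpha=2$.

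*Proof.* Let $H=H_\phi$ be normalized. As in Theorem 4.1, it suffices to prove (19) for $f(z)=(z-s)_+$, and we may assume $0\le s<\max W_{H_*}$.

The function $W_{H_*}(h)=bh-a\gamma^{-1}(h)$ is continuous and concave, and vanishes at $0$. Hence $\{W_{H_*}\ge s\}$ is an interval $[h_1,h_2]$ with $W_{H_*}(h_1)=s$. Put

$$e_i=\gamma^{-1}(h_i),\qquad M=b(h_2-h_1),\qquad N=a(e_2-e_1).$$

Then $M-N=W_{H_*}(h_2)-s\ge0$, with equality unless $h_2=e_2=c$.

Let $\kappa(z)=\min(z_+,M)$, $\xi=b(e^+(h)-h_1)$ and $\eta=a(e^-(h)-e_1)$. Since $\kappa$ is nondecreasing and $1$-Lipschitz,

$$(W_H(h)-s)_+=(\xi-\eta)_+\ge\kappa(\xi)-\kappa(\eta).\tag{20}$$

Moreover $\kappa(\eta)=\min(\eta_+,N)$, because either $M=N$, or $e_2=c$ and $\eta\le N$. Integrating (20) with the help of (6), we get

$$\int_0^c(W_H-s)_+\,dh\ge b\int_{h_1}^{h_2}(c-H^-(x))\,dx-a\int_{e_1}^{e_2}(c-H^+(y))\,dy.\tag{21}$$

For $H=H_*$, both sides of (20) equal $\xi-\eta$ on $[h_1,h_2]$ and vanish elsewhere. So (21) is then an equality.

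Let $(y_t,x_t)$, $0\le t\le1$, run affinely from $(e_1,h_1)$ to $(e_2,h_2)$. This segment lies in the convex set $Q$, so Lemma 4.1 gives $\gamma(y_t)-H^+(y_t)\le D(x_t)$. Subtracting the equality for $H_*$ from (21), we obtain

$$\begin{aligned}\int_0^c\big[(W_H-s)_+-(W_{H_*}-s)_+\big]\,dh&\ge\int_0^1\big[MD(x_t)-N\big(\gamma(y_t)-H^+(y_t)\big)\big]\,dt\\&\ge(M-N)\int_0^1D(x_t)\,dt\ \ge\ 0.\end{aligned}$$

This proves (19).

Finally, $W_H=aw_H+(b-a)e^+$ and $e^+(h)\ge h$, with equality for $H_*$ and $H_2$. The assertions about averages now follow from Theorems 4.1 and 5.1. □

**Conclusion 7.1.** The optimal concave separable criterion does not depend on the loss limits $a$ and $b$.

## APPENDIX A

This appendix contains the proof of Lemma 5.1.

**Assertion (i).** Under the stated assumptions,

$$\phi(t)=-\int_0^1G(t,s)\,\phi''(s)\,ds,\qquad G(t,s)=\min(t,s)-ts.$$

This standard representation corresponds to the one used for divergences by Liese and Vajda [8]. By Fubini's theorem we may take $K_j(s)=F_j(G(\cdot,s))$.

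We have $\int_0^1G(t,s)\,dt=s(1-s)/2$. The integral $\int_0^{1/n}G(t,s)\,dt$ equals $s/n-s^2/2-s/(2n^2)$ for $s\le1/n$, and $(1-s)/(2n^2)$ for $s\ge1/n$. Therefore

$$K_1(s)=\begin{cases}(n-1)^2s\big(\frac1{3n}-\frac s2\big)&\text{if }s\le\frac1n,\\[2pt] \frac{1-s}2\big(s-\frac{n+2}{3n}\big)&\text{if }s\ge\frac1n,\end{cases}$$

$$K_2(s)=\begin{cases}K_1(s)+\frac{n-2}4\,cs&\text{if }s\le\frac1n,\\[2pt] \frac12\big[(1-s)\big(s+\frac{n-4}{6n}\big)-cs\big]&\text{if }\frac1n\le s\le\frac12,\\[2pt] \frac{1-s}2\big(s-\frac{5n-2}{6n}\big)&\text{if }s\ge\frac12.\end{cases}$$

Direct substitution gives $F_j(\phi_2)=0$. As $\phi_2''=-2$, this means $\int K_j=0$.

**Assertion (ii).** The function $K_1$ has the required signs with $s_1=2/(3n)$ and $s_2=(n+2)/(3n)$. For $n=2$ we have $K_2=K_1$.

Let $n\ge3$. The ratio $K_2(s)/s$ is positive near $0$ and strictly decreasing on $(0,1/n]$. On $[1/n,1/2]$ its derivative is

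$$-\frac12\Big(1+\frac{n-4}{6ns^2}\Big)<0,$$

where for $n=3$ we use $s\ge1/3$. Since $K_2(1/2)<0$, there is exactly one zero in $(0,1/2)$. The only other interior zero is $(5n-2)/(6n)$, and $K_2$ is positive between it and $1$.

**Assertion (iii).** The symmetry for $n=2$ is visible from the formula for $K_1$. Let $n\ge3$. Applying (i) to $\phi(t)=-t^2\ln t$, for which $-\phi''=2\ln t+3$, gives

$$2\int_0^1K_1(s)\ln s\,ds=F_1(\phi)=\frac1{9n}\Big(n+1-\frac2n-3\ln n\Big).$$

The bracket equals $10/3-3\ln3>0.03$ at $n=3$. Its derivative in $n$ is $(n-1)(n-2)/n^2>0$, so it stays positive.

Applying (i) to $\phi(t)=-(1-t)^2\ln(1-t)$ gives

$$2\int_0^1K_2(s)\ln(1-s)\,ds=c^2B_n,\qquad B_n=\frac{3n-2}9-\frac{n(4n-7)}{12}\ln\frac n{n-1}-\frac{\ln2}{4c}.$$

Here $B_3=\frac79-\frac54\ln\frac32-\frac38\ln2>0.01$. For $n\ge4$, the trapezoid estimate $\ln\frac n{n-1}\le\frac{2n-1}{2n(n-1)}$ yields

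$$72(n-1)B_n\ge(14-18\ln2)\,n-5>\tfrac32n-5>0.\qquad\square$$

## APPENDIX B

The table compares the criteria numerically. The columns for $H_1$ and $\tilde H_1$ are taken from [9, Tables B.3 and B.4]. The others follow from Example 2.1 and Theorem 3.1.

| $n$ | $AI(H_1)$ | $AI(\tilde H_1)$ | $AI(H_2)$ | $AI(H_*)$ | $MI(H_2)$ | $MI(H_*)$ |
|---|---|---|---|---|---|---|
| 2 | 0.111 | 0.111 | 0.083 | 0 | 0.125 | 0 |
| 3 | 0.176 | 0.155 | 0.111 | 0.042 | 0.167 | 0.083 |
| 4 | 0.213 | 0.179 | 0.125 | 0.065 | 0.188 | 0.125 |
| 5 | 0.237 | 0.193 | 0.133 | 0.080 | 0.200 | 0.150 |
| 10 | 0.295 | 0.221 | 0.150 | 0.111 | 0.225 | 0.200 |
| 100 | 0.387 | 0.247 | 0.165 | 0.141 | 0.248 | 0.245 |

**Table B.1.** Average and maximal inaccuracies of estimates of the Bayes error.
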